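# HubDesign: Worst-Case Passive Experiment Design in Polynomial Time, with Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal Directed Acyclic Graph (DAG) only up to its Markov Equivalence Class (MEC), and interventions are needed to orient the remaining edges. In passive experiment design, all interventions are chosen in advance under a budget. The worst-case goal is to leave few edges unoriented, whichever DAG is true. The known algorithm for this problem on general graphs takes more than $3^n$ steps in the worst case, where $n$ is the number of variables. We give a randomized polynomial-time algorithm that, for every MEC and arbitrary costs, spends $O(\epsilon^{-1}\log n)$ times the budget and leaves at most $2+\epsilon$ times the optimal number of unoriented edges. Both factors are optimal unless NP = RP, even for unit costs. With a sufficiently small multiple of $\log n$ times the budget, no efficient algorithm comes within a factor $n^{1/5}$ of the optimum. With as much as $n^{1/40}$ times the budget, none comes within a factor $2-\epsilon$.

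## 1 Introduction

A causal structure is usually modeled by a DAG whose edges point from direct causes to their effects. Observational data reveal its essential graph, in which some edges remain undirected. An intervention on a variable orients the edges at that variable, and often many others. Which others depends on the unknown DAG. An experimenter who must commit a limited budget in advance therefore faces a minimax problem: choose the targets so that the largest possible number of unoriented edges is small.

Hauser & Bühlmann (2014) used this criterion to choose a single intervention. Ghassami et al. (2019) solved the budgeted problem efficiently on trees. For general graphs, AhmadiTeshnizi et al. (2020) combined their LazyIter routine with dynamic programming to find an optimal design in $O(3^n2^\Delta(n\Delta+\Delta^3))$ operations, where $\Delta$ is the maximum degree. The other problem treated in that paper, computing the size of an MEC, has since been solved in polynomial time (Wienöbst et al., 2023). The minimax method of Wienöbst et al., however, still enumerates all intervention results. To our knowledge, no published polynomial-time algorithm approximates the optimal worst-case number of unoriented edges on general graphs.

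Guarantees are known for other goals. The *average* number of oriented edges is submodular in the targets, which yields constant-factor approximations (Ghassami et al., 2018; Sussex et al., 2021). Submodularity is not preserved by a minimum over DAGs. Moreover, a constant-factor guarantee on oriented edges allows a constant fraction of all edges to stay unoriented, even when the optimum leaves only a few. Other work minimizes the cost of identifying the whole DAG (Lindgren et al., 2018), or chooses interventions adaptively (Choo et al., 2022).

In this paper, we determine how well the worst-case problem can be approximated, up to the constant in the budget. Our contributions are the following:

- We give a polynomial-time 2-approximation for the worst case of a given design. Any smaller constant is NP-hard.
- We propose HubDesign, which is within a factor $2+\epsilon$ of the optimum while using $O(\epsilon^{-1}\log n)$ times the budget. For example, if some design within the budget always orients 99% of the edges, then with $\epsilon=0.1$ ours always orients 97.9%. No bound on degrees, clique sizes or costs is needed. The algorithm also gives a guarantee for experiments with several targets, a setting left open by AhmadiTeshnizi et al. (2020).
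- We prove matching lower bounds. For fixed $\epsilon$, a small constant $\theta$, and assuming NP ≠ RP, they give the following picture.

| Budget multiplied by | Achievable ratio of unoriented edges |
|---|---|
| $\theta\ln n$ | worse than $n^{1/5}$ |
| $O(\log n)$ | $2+\epsilon$ |
| $n^{1/40}$ | worse than $2-\epsilon$ |

Section 2 gives the terminology and two structural lemmas. Section 3 approximates the worst case of a fixed design. Section 4 shows how a bad outcome for one design constrains all other designs, and Section 5 combines these tools into the algorithm. Section 6 states the lower bounds. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Graph Terminology

Let $G(V,E)$ be an undirected graph on $n$ nodes. We write $N(v)$ for the neighbors of $v$, and $N(X)$ for the nodes outside $X$ that have a neighbor in $X$. The components of a node set are those of its induced subgraph. For a vector $x$, let $x(S)=\sum_{v\in S}x_v$. A node is *simplicial* if its neighbors form a clique. The *interval* $I_G(u,w)$, or simply $I(u,w)$, is the set of nodes on induced paths between $u$ and $w$, including the ends. In particular, $I(u,u)=\{u\}$.

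A perfect elimination ordering (PEO) is an ordering in which the earlier neighbors of each node form a clique. A graph has a PEO if and only if it is chordal. We use three standard facts about chordal graphs.

- **(G1)** Any clique, in any order, is the beginning of a PEO (see Hauser & Bühlmann, 2014).
- **(G2)** Every non-simplicial node lies on an induced path between two simplicial nodes (Farber & Jamison, 1986).
- **(G3)** There are at most $n$ maximal cliques. They can be arranged efficiently in a *clique tree*, in which the cliques containing any given node form a subtree. The *label* of a tree edge $KK'$ is $K\cap K'$. It separates the remaining nodes on its two sides (Blair & Peyton, 1993).

### 2.2 Causal Model

We use the standard model of ideal interventions, with no hidden variables and a known observational essential graph. The chain components of an essential graph are chordal and can be treated independently (Hauser & Bühlmann, 2014, Lemma 1). We therefore delete the directed edges and work with a chordal graph $G$, which may be disconnected.

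The MEC $\mathbf D(G)$ consists of the acyclic orientations of $G$ without v-structures, that is, the orientations given by PEOs. A connected DAG of this kind has a unique source, because an induced path between two sources would contain a v-structure.

A *design* $T\subseteq V$ performs one single-node intervention on each of its nodes. Two members of $\mathbf D(G)$ are *$T$-equivalent* if they agree on all edges incident to $T$. In the interventional essential graph $\mathcal E_T(D)$, an edge is undirected if some $T$-equivalent DAG orients it differently from $D$. We use the following properties (Hauser & Bühlmann, 2012; see also Choo & Shiragur, 2023).

- **(E1)** If $C$ is a chain component of $\mathcal E_T(D)$, then all edges inside $C$ are undirected, and all nodes of $C$ have the same set $pa(C)$ of parents outside $C$. If $|C|\ge2$, then $C\cap T=\emptyset$.
- **(E2)** Reorienting each chain component $C$ by any member of $\mathbf D(G[C])$ gives a member of $\mathbf D(G)$.

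Let $\xi_T(D)$ be the number of undirected edges in $\mathcal E_T(D)$. Given rational costs $c_v\ge0$ and a budget $b\ge 0$, define
$$\xi(T)=\max_{D\in\mathbf D(G)}\xi_T(D),\qquad \mathrm{OPT}=\min_{c(T)\le b}\xi(T).$$
The minimizers are exactly the designs that maximize the worst-case number of oriented edges, as sought by AhmadiTeshnizi et al. (2020).

**Definition 1.** A design $T$ is a *$(\beta,\rho)$-approximation* if $c(T)\le\beta b$ and $\xi(T)\le\rho\cdot\mathrm{OPT}$.

The next two lemmas relate undirected edges to intervals.

**Lemma 1.** *If $u$ and $w$ lie in a chain component $C$ of $\mathcal E_T(D)$, then $I(u,w)\subseteq C\cup pa(C)$.*

**Lemma 2.** *Let $H$ be chordal, let $T$ be a design on $H$, and let $Q\subseteq T$ be a possibly empty clique. Suppose every node of a set $A$ is adjacent to every node of $Q$, and $I_H(u,w)\cap T\subseteq Q$ for all $u,w\in A$. Then, for some $D\in\mathbf D(H)$, all edges of $H[A]$ are undirected in $\mathcal E_T(D)$.*

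## 3 Computing the Worst Case

Fix a design $T$. We describe a DAG as a sequence of choices and count its undirected edges along the way.

A *region* is a nonempty connected set $X$ such that $N(X)$ is a clique. A *play* on $X$ chooses a node $v\in X$ adjacent to all of $N(X)$ and sets $pa(v)=N(X)$. It then continues with a play on each component of $X\setminus\{v\}$, which is again a region. This description builds on the decomposition in Theorem 1 of AhmadiTeshnizi et al. (2020). The recursion tree is the Hasse diagram studied by Choo & Shiragur (2023).

A set $P$ is *admissible* for $X$ if $P\subseteq N(X)$ and $N(X)\setminus P$ avoids $T$. A *position* is a pair $(X,P)$, with the convention that an inadmissible $P$ is *reset* to $N(X)$. When $v$ is chosen in position $(X,P)$, after any reset:

- the node $v$ scores $|N(X)\setminus P|$ if $v\notin T$, and scores $0$ otherwise;
- each component $Y$ of $X\setminus\{v\}$ receives the position $(Y,P)$.

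If $v\in T$, all the new positions are reset, because $v\in N(Y)\setminus P$.

**Lemma 3.** *Every region has a play. The plays on the components of $G$ produce exactly the DAGs $D\in\mathbf D(G)$. Their total score, starting with $P=\emptyset$, is $\xi_T(D)$.*

There can be exponentially many positions, so we restrict the plays. Let $\mathcal K$ contain every maximal clique $K$, together with $N(Y)$ for each component $Y$ of $V\setminus K$. Then $|\mathcal K|\le n^2$. Let
$$\mathcal K(X)=\{K\in\mathcal K: N(X)\subsetneq K\subseteq N(X)\cup X\}.$$
For admissible $P$ and $K\in\mathcal K(X)$, put
$$\gamma=\binom{|K\setminus(P\cup T)|}{2}-\binom{|N(X)\setminus P|}{2},\qquad P_K=N(X)\cup(K\cap T).$$
Writing $g(X)$ for $g(X,N(X))$, define
$$g(X,P)=\max_{K\in\mathcal K(X)}\max\Big\{\gamma+\sum_Yg(Y,P),\ \sum_Yg(Y,P_K),\ \sum_Yg(Y)\Big\},\tag{1}$$
where $Y$ ranges over the components of $X\setminus K$.

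The first option plays the intervened nodes of $K$ last, and so extends the current chain component. The second plays them first, and so starts a new one. We show that two such restricted plays together score at least as much as any unrestricted play.

**Theorem 1.** *Given $G$ and $T$, dynamic programming on (1) finds in polynomial time a DAG $D\in\mathbf D(G)$ with $\xi_T(D)\ge\xi(T)/2$.*

## 4 Hub Labels

Suppose a design leaves many edges undirected. By Lemma 2, a much better design must hit intervals inside the resulting chain components. There are exponentially many possible components, so we cover their intervals by a few sets that do not depend on the component. The construction adapts the idea of 2-hop labels (Cohen et al., 2003) to induced paths.

Fix a clique tree and, for each node $u$, a maximal clique $h(u)$ containing it. Decompose the tree recursively at centroids. The *hubs* of $u$ are the centroids of the pieces that contain $h(u)$. Each node has at most $L=\lfloor\log_2n\rfloor+1$ hubs. Any two nodes $u,w$ have a common hub on the tree path from $h(u)$ to $h(w)$.

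For a hub $q$ of $u$, consider the labels on the path from $h(u)$ to $q$ that do not contain $u$. *Keep* those that are inclusion-minimal among them. The list $\mathcal L(u,q)$ consists of $u$, followed by the nodes of the kept labels, label by label in path order. Repetitions are allowed.

**Lemma 4.** *If $u$ and $w$ are in the same component of $G$, then for some common hub $q$, the interval $I(u,w)$ is the union of a prefix of $\mathcal L(u,q)$ and a prefix of $\mathcal L(w,q)$.*

Given a design $T$ and nodes $u,z$, delete the members of $N(z)$ from each list of $u$. Take the longest prefix of each remaining list that avoids $T$, and let $W(u,z)$ be the union of these prefixes. By Lemma 4,
$$\big(I(u,w)\setminus N(z)\big)\cap T=\emptyset\ \Longrightarrow\ I(u,w)\setminus N(z)\subseteq W(u,z)\cup W(w,z).\tag{2}$$

Randomized rounding makes all these sets light at once.

**Lemma 5.** *Let $x\in[0,1]^V$ satisfy $c\cdot x\le b$. Let $\delta>0$ and $\lambda=\lceil(2/\delta)\ln(8n^3)\rceil$. Put each $v$ in $T$ independently with probability $\min(1,\lambda x_v)$. With probability at least $1/2$,*
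$$c(T)\le4\lambda b\quad\text{and}\quad x(W(u,z))\le\delta\ \text{ for all }u,z.\tag{3}$$

Now let $D\in\mathbf D(G)$, and let $F\ne\emptyset$ be the set of undirected edges of $\mathcal E_T(D)$. Consider a chain component $C$ with $|C|\ge2$. If $C$ is a clique, put $B(v)=\{v\}$ for $v\in C$. Otherwise, fix nonadjacent $r,r'\in C$ and put
$$B(v)=\{v\}\cup W(v,r)\cup W(v,r')\cup W(r,v)\cup W(r',v)\qquad(v\in C).$$
Define $a\in[0,1]^V$ by
$$a_s=\frac{|\{uv\in F: s\in B(u)\cup B(v)\}|}{|F|}.\tag{4}$$

**Proposition 1.** *Every design $T^*$ satisfies $\xi(T^*)\ge(1-a(T^*))\,|F|$. If (3) holds, then $a\cdot x\le10\delta$.*

## 5 Experiment Design

### 5.1 Single-Node Interventions

By Proposition 1, either $|F|$ is at most about OPT, or $a$ is a direction that moves $x$ toward an optimal design. This suggests a round-or-cut scheme (Carr et al., 2000), which we implement with projected gradient steps (Zinkevich, 2003). Let $\Pi$ denote Euclidean projection onto $\{x\in[0,1]^V:c\cdot x\le b\}$.

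**Algorithm 1: HubDesign**

**Input:** chordal graph $G$, costs $c$, budget $b$, rational $\epsilon\in(0,1]$.

1. Set $\delta\leftarrow\epsilon/33$ and $x\leftarrow0$.
2. Repeat $\lfloor n^2/\delta^2\rfloor+1$ times:
   1. Sample $T$ as in Lemma 5 until (3) holds.
   2. Find $D$ by Theorem 1, and let $F$ be the set of undirected edges of $\mathcal E_T(D)$.
   3. If $F=\emptyset$, return $T$. Otherwise record $(T,|F|)$.
   4. Compute $a$ by (4) and set $x\leftarrow\Pi(x+(\delta/n)a)$.
3. Return the recorded $T$ with the smallest $|F|$.

**Theorem 2.** *HubDesign returns an $(O(\epsilon^{-1}\log n),\,2+\epsilon)$-approximation. Its expected running time is polynomial in the input size and $1/\epsilon$.*

The guarantee holds on every run, and simultaneously for all DAGs in the MEC.

### 5.2 Multi-Node Interventions

An experiment on a target set reveals the directions of the edges with exactly one end in that set (Hauser & Bühlmann, 2012). Equivalence and the worst-case value $\xi$ are defined for a family of experiments as before.

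**Corollary 1.** *Given $q$ and $k$, one can find in expected polynomial time $O(\epsilon^{-1}q\log n\log(k+1))$ experiments, each of size at most $k$, whose value $\xi$ is at most $2+\epsilon$ times that of the best $q$ experiments of size at most $k$.*

## 6 Hardness Results

The algorithms excluded below may be randomized, with success probability $2/3$. Both theorems hold for unit costs. The first shows that the logarithmic increase in the budget is necessary even for a very weak guarantee.

**Theorem 3.** *There is a constant $\theta>0$ such that, unless NP = RP, no polynomial-time algorithm finds a $(\theta\ln n,\,n^{1/5})$-approximation on all sufficiently large graphs.*

The second shows that a far larger budget does not improve the factor two.

**Theorem 4.** *Fix $\epsilon\in(0,1)$. It is NP-hard to approximate $\xi(T)$, for given $G$ and $T$, within a factor $2-\epsilon$. Unless NP = RP, no polynomial-time algorithm finds an $(n^{1/40},\,2-\epsilon)$-approximation.*

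## 7 Conclusion

We gave a polynomial-time algorithm for worst-case passive experiment design on arbitrary essential graphs. A logarithmic increase in the budget is necessary and sufficient for a constant approximation of the number of unoriented edges, and the threshold for that constant is two. The results are theoretical: we have not optimized the constants or the running time. It remains open whether a similar guarantee holds for the worst-case size of the interventional MEC, and whether the factor $\log(k+1)$ in Corollary 1 is needed.

## A Appendices

### A.1 Proof of Lemma 1

On an induced path from $u$ to $w$, consider a subpath $y,p_1,\dots,p_l,y'$ with $y,y'\in C$ and all $p_i\notin C$, where $l\ge1$. If $y\to p_1$ and $p_l\leftarrow y'$ in $D$, the subpath contains a v-structure. So, by symmetry, we may assume $p_1\to y$. Then $p_1\in pa(C)$, so $p_1$ is adjacent to $y'$. Since the path is induced, $l=1$. ∎

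### A.2 Proof of Lemma 2

Repeatedly delete simplicial nodes outside $A\cup Q$, and let $H'$ be the graph that remains. By (G2), a node $s$ of $H'$ outside $A\cup Q$ is interior to an induced path with both ends in $A\cup Q$. The ends are nonadjacent, so both are in $A$. Hence $s\notin T$.

Each $q\in Q$ is adjacent to both ends of this path. It cannot lie on the path, since it would then be the only interior node. By chordality, $q$ is adjacent to every node of the path, including $s$.

Also $A\cap T\subseteq A\cap Q=\emptyset$. Thus $H'-Q$ contains $A$, avoids $T$, and is completely joined to $Q$.

List $Q$, then any PEO of $H'-Q$, then the deleted nodes in reverse order of deletion. This is a PEO of $H$. Changing its middle part changes no edge incident to $T$. By (G1), such changes give both directions to each edge of $H'-Q$. ∎

### A.3 Proof of Lemma 3

**Plays and DAGs.** A play gives an acyclic orientation in which every parent set is a clique, so the result is in $\mathbf D(G)$.

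Conversely, take a DAG without v-structures in which all edges between $N(X)$ and a region $X$ point into $X$. Let $v$ be the unique source within $X$. Suppose $p\to y$ with $p\in N(X)$ and $y\in X\setminus\{v\}$. Then $y$ has a parent $y'\in X$. This parent must be adjacent to $p$, so $p\to y'$. Iterating gives $p\to v$. Thus $v$ is a legal choice, and the components of $X\setminus\{v\}$ inherit the hypothesis. So every $D\in\mathbf D(G)$ comes from a play. Applying the same argument to a PEO of $G[X\cup N(X)]$ that starts with $N(X)$ shows that every region has a play.

**Scores.** Let $P_w$ be the second entry of the position in which $w$ is chosen, after any reset. The *predecessor* of $w$ is the node $v$ whose removal created that region. It satisfies
$$v\in pa(w)\subseteq pa(v)\cup\{v\}.$$
Link $w$ to $v$ if $w\notin T$ and $P_v$ is admissible for the region of $w$. The links partition $V$ into rooted trees, which we call groups. Each node of $T$ is a group by itself.

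Let $\Gamma$ be a group outside $T$, with root $r$. Then $P_r=pa(r)$. By induction along the links, every $w\in\Gamma$ has $P_w=P_r$ and $P_r\subseteq pa(w)\subseteq P_r\cup\Gamma$. So the total score of $\Gamma$ is the number of edges in $G[\Gamma]$.

All these edges are undirected. Indeed, reorient $G[\Gamma]$ by any PEO. Parent sets remain cliques, and edges incident to $T$ do not change. A directed cycle would have to leave $\Gamma$ and reenter from $P_r$. This is impossible, because no edge points out of the region of $r$. By (G1), each edge of $G[\Gamma]$ can be reversed in this way.

It remains to show that each chain component $C$ lies within one group. Let $r$ be the source of $D[C]$, so $P_r\subseteq pa(r)=pa(C)$. Any other $w\in C$ has a parent $u\in C$. Its predecessor $v$ satisfies $u=v$ or $u\to v$. Hence $v\notin pa(C)$, and so $v\in C$. Inductively,
$$P_v=P_r\subseteq pa(C)\subseteq pa(w).$$
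Moreover, $pa(w)\setminus P_v\subseteq(pa(v)\setminus P_v)\cup\{v\}$ avoids $T$. Thus $w$ is linked to $v$. ∎

### A.4 Proof of Theorem 1

Let $f(X,P)$ be the maximum score of a play from $(X,P)$. If $R\subseteq X$ and $N(X)\cup R$ is a clique, then $R$ can be played first, in any order. Each component of $X\setminus R$ is then created when its last neighbor in $R$ is played. We use two observations.

**(B)** If such an $R$ avoids $T$ and $P$ is admissible for $X$, then every order of $R$ scores
$$\binom{|(N(X)\cup R)\setminus P|}{2}-\binom{|N(X)\setminus P|}{2}$$
and leaves the positions $(Y,P)$. This holds because $P$ stays admissible for the region that contains the unplayed part of $R$.

**(M)** If $P\subseteq P'$ are admissible for $X$, then each play scores at least as much from $(X,P)$ as from $(X,P')$. This is clear for the first node. For a component $Y$ created by that node, admissibility of $P'$ implies admissibility of $P$, because $P'\setminus P$ avoids $T$. So the inclusion survives any resets, and induction applies. In particular, $(X,N(X))$ is the least favorable position on $X$.

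**Step 1: some play scores at least $g(X,P)$.** Use induction on $|X|$, and let $R=K\setminus N(X)$.

For the first option in (1), play $R\setminus T$ and then $R\cap T$. This scores $\gamma$. Components created in the second stage are reset, and $P$ is inadmissible for them. So every component $Y$ of $X\setminus K$ has position $(Y,P)$.

For the second option, (M) allows us to start from $(X,N(X))$. Play $R\cap T$ first. The region containing $R\setminus T$, if there is one, now has $P_K$ as its second entry. Every other region $Y$ has been reset and satisfies $N(Y)\subseteq P_K$, so its position equals $(Y,P_K)$. After playing $R\setminus T$, all positions are $(Y,P_K)$ by (B).

For the third option, play $R$ in any order and apply (M) to the components.

**Step 2: $f(X,P)\le g(X,P)+g(X)$.** Use induction on $|X|$, and assume $P$ is admissible. Take an optimal play with first node $v_1$. After $v_1,\dots,v_i$, follow the play into a newly created region with neighborhood $N(X)\cup\{v_1,\dots,v_i\}$, as long as one exists.

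This ends with a clique $K^*=N(X)\cup\{v_1,\dots,v_l\}$. It is maximal, since a node adjacent to all of $K^*$ would lie in a further such region. In particular, $\mathcal K(X)\neq\emptyset$.

If no $v_i$ is in $T$, take $K=K^*$. By (B) and induction,
$$f(X,P)\le\gamma+\sum_Yg(Y,P)+\sum_Yg(Y)\le g(X,P)+g(X).$$

Otherwise, write the sequence as $U_0,t_1,U_1,\dots,t_p,U_p$, where each $t_i\in T$ and the possibly empty blocks $U_i$ avoid $T$. Let $P_i$ consist of $N(X)$ and the sequence up to and including $t_i$. Choose the least $j\ge1$ for which some $K\in\mathcal K$ satisfies
$$P_j\subseteq K\subseteq P_j\cup U_j.$$
Such a $j$ exists, since $K^*$ works for $j=p$. By (B), we may reorder $U_j$ so that $K\setminus P_j$ comes first, without changing the score.

The play now begins with $K\setminus N(X)$. Each of these nodes outside $T$ scores at most the number of earlier nodes in $K\setminus(P\cup T)$, so together they score at most $\gamma$. Let $Y$ be a component of $X\setminus K$, created by a node $v$. There are four cases.

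- If $v\in T$, the position of $Y$ is reset.
- If $v\in U_0$, its position is $(Y,P)$.
- Suppose $v\in U_i$ with $1\le i<j$. Then $N(Y)\subseteq P_i\cup U_i$. As $Y$ is not adjacent to $t_j$, it avoids $K^*$. So $Y$ is a component of $V\setminus K^*$, and $N(Y)\in\mathcal K$. By minimality of $j$, we have $P_i\not\subseteq N(Y)$, and the position is reset.
- If $v\in U_j$, its position is $(Y,P_j)$. Here $P_K\subseteq P_j$, and $P_j\setminus P_K$ avoids $T$. So $P_K$ is admissible whenever $P_j$ is, and (M) gives $f(Y,P_j)\le f(Y,P_K)$.

It follows that
$$f(X,P)\le\gamma+\sum_Y\max\{f(Y,P),f(Y,P_K)\}.$$
Since $t_1\in P_K\setminus P$, at least one of $P$ and $P_K$ is inadmissible for $Y$. Call the other one $P^\circ$. By (M) and induction, the maximum equals
$$f(Y,P^\circ)\le g(Y,P^\circ)+g(Y)=g(Y,P)+g(Y,P_K).$$
Finally, (1) gives $\gamma+\sum_Yg(Y,P)\le g(X,P)$ and $\sum_Yg(Y,P_K)\le g(X)$. This completes Step 2.

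**Step 3: the algorithm.** Evaluate (1) with memoization, starting from the components of $G$. Every later region is a component of $V\setminus K$ for some $K\in\mathcal K$. Every second entry has the form $N(X')$ or $N(X')\cup(K\cap T)$, where $X'$ is a region reached by the recursion and $K\in\mathcal K$. So there are polynomially many positions.

Step 1 constructs a DAG $D$ with $\xi_T(D)\ge\sum_Xg(X)$, summed over the components of $G$. Step 2 and Lemma 3 give $\xi(T)\le2\sum_Xg(X)$. ∎

### A.5 Proof of Lemma 4

If $u$ and $w$ are equal or adjacent, take prefixes of length one. Assume otherwise.

First, $I(u,w)\setminus\{u,w\}$ is the union of the inclusion-minimal $(u,w)$-separators. If $s$ belongs to such a separator $S$, a shortest path avoiding $S\setminus\{s\}$ is induced and passes through $s$. Conversely, let $s$ be interior to an induced path from $u$ to $w$. Then $s$ and the nodes off the path form a separator, and every minimal separator inside it contains $s$.

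Now consider the tree path from $h(u)$ to $h(w)$. The labels containing $u$ form an initial segment, and those containing $w$ form a final segment. Call the other labels *relevant*. Each relevant label separates $u$ from $w$.

Every separator $S$ contains a relevant label. Otherwise, pick a node outside $S$ from each relevant label. Consecutive picks share a clique, the first shares one with $u$, and the last shares one with $w$. This gives a walk from $u$ to $w$ avoiding $S$, a contradiction. Hence the minimal separators are exactly the minimal relevant labels.

Let $q$ be a common hub on the path. Let $S_1,S_2,\dots$ be the labels between $h(u)$ and $q$ that do not contain $u$, in order. Suppose $S_i$ is a minimal relevant label. It is kept, since any $S_j\subsetneq S_i$ would also be relevant.

Let $S_j$ be a kept label with $j<i$. It is relevant because it precedes $S_i$. Suppose a relevant label $S'$ satisfies $S'\subsetneq S_j$. As $S_j$ is kept, $S'$ occurs beyond $q$. The edge of $S_i$ lies between the edges of $S_j$ and $S'$, so (G3) gives $S'\subseteq S_i$. Minimality gives $S_i=S'\subsetneq S_j$, contradicting that $S_j$ is kept.

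Thus the minimal relevant labels on the side of $u$ form an initial segment of its kept labels. The same holds for $w$. ∎

### A.6 Proof of Lemma 5

By Markov's inequality, the cost bound fails with probability at most $1/4$.

Fix $u$ and $z$. Scan the lists that define $W(u,z)$ one after another, stopping each scan at its first node in $T$. Reveal whether a node belongs to $T$ when it is first encountered. At most $L$ revealed nodes are in $T$, and the other revealed nodes form $W(u,z)$.

Start a product at $1$. On revealing $s$, multiply it by $1/2$ if $s\in T$, and by $e^{\lambda x_s/2}$ otherwise. If $\lambda x_s\ge1$, the factor is always $1/2$. If $p=\lambda x_s<1$, its conditional expectation is
$$\frac p2+(1-p)e^{p/2}\le\frac p2+\frac{1-p}{1-p/2}\le1.$$
Hence $\mathbb E[2^{-L}e^{\lambda x(W(u,z))/2}]\le1$, and
$$\Pr[x(W(u,z))>\delta]\le2^Le^{-\lambda\delta/2}\le\frac{2n}{8n^3}.$$
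A union bound over the $n^2$ pairs completes the proof. ∎

### A.7 Proof of Proposition 1

A node $v\notin T$ belongs to $W(v,v)$. So (3) gives $x(B(v))\le5\delta$, and therefore $a\cdot x\le10\delta$.

Fix $T^*$ and a chain component $C$ of $\mathcal E_T(D)$ with $|C|\ge2$. Put
$$A=\{v\in C:B(v)\cap T^*=\emptyset\}.$$
We verify the hypotheses of Lemma 2 for the graph $G[C]$, the design $T^*\cap C$, and the set $A$. If $C$ is a clique, take $Q=\emptyset$. Otherwise take
$$Q=T^*\cap C\cap N(r)\cap N(r').$$
This is a clique, since two nonadjacent members would form an induced 4-cycle with $r$ and $r'$.

For any $u,w,z\in C$, Lemma 1 and $pa(C)\subseteq N(z)$ give $I(u,w)\setminus N(z)\subseteq C$. This set avoids $T$, so (2) applies. For $v\in A$, we obtain
$$Q\setminus N(v)\subseteq I(r,r')\setminus N(v)\subseteq W(r,v)\cup W(r',v)\subseteq B(v).$$
Since $B(v)$ avoids $T^*$, the node $v$ is adjacent to all of $Q$. For $u,w\in A$ and $z\in\{r,r'\}$, we likewise obtain
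$$I_{G[C]}(u,w)\setminus N(z)\subseteq W(u,z)\cup W(w,z)\subseteq B(u)\cup B(w).$$
Hence $I_{G[C]}(u,w)\cap T^*\subseteq Q$, as required.

Reorient every such $C$ as in Lemma 2, and call the result $D^*$. By (E2), $D^*\in\mathbf D(G)$. Each edge of $G[A]$ can be reversed by a further reorientation of $C$ that preserves all edges incident to $T^*$, and (E2) applies to that reorientation as well. Thus all these edges are undirected in $\mathcal E_{T^*}(D^*)$, and
$$\xi(T^*)\ge\sum_{uv\in F}\big(1-|(B(u)\cup B(v))\cap T^*|\big)=(1-a(T^*))|F|.\qquad∎$$

### A.8 Proof of Theorem 2 and Corollary 1

Every accepted design costs at most $4\lambda b=O(\epsilon^{-1}b\log n)$. By Theorem 1, it satisfies $\xi(T)\le2|F|$. In particular, the guarantee holds if $F=\emptyset$.

Let $x^*$ be the indicator vector of an optimal design. Suppose $(1-11\delta)|F|>\mathrm{OPT}$ in every round. Proposition 1 then gives $a\cdot x^*>11\delta$ and $a\cdot x\le10\delta$. Projection does not increase the distance to $x^*$, and $\|a\|^2\le n$. So the next point $x'$ satisfies
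$$\|x'-x^*\|^2\le\|x-x^*\|^2-\frac{2\delta}{n}\,a\cdot(x^*-x)+\frac{\delta^2}{n}\le\|x-x^*\|^2-\frac{\delta^2}{n}.$$
The squared distance is initially at most $n$, so this cannot happen for more than $n^2/\delta^2$ rounds. Hence the returned design satisfies
$$\xi(T)\le2|F|\le\frac{2\,\mathrm{OPT}}{1-\epsilon/3}\le(2+\epsilon)\mathrm{OPT}.$$

Condition (3) can be checked in polynomial time, and each round uses at most two samples in expectation. The set $F$ can be read from the groups in Appendix A.3. The projection of a point $y$ is obtained by clipping $y-\nu c$ to $[0,1]^V$, for the least $\nu\ge0$ that meets the budget. This $\nu$ is found by sorting breakpoints. Each update applies an affine map with coefficients of polynomial bit length, so all numbers keep polynomial length. This proves Theorem 2.

For Corollary 1, let $T^*$ be the union of the targets of the best $q$ experiments. Then $|T^*|\le qk$, and single-node interventions on $T^*$ reveal every edge direction that those experiments reveal. Run HubDesign with unit costs and budget $qk$. Split its output $T$ into $\lceil|T|/k\rceil$ groups of size at most $k$.

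Within each group, give the nodes distinct nonzero binary words of length $\lceil\log_2(k+1)\rceil$. For each group and coordinate, target the nodes whose word has a one there. Every edge incident to $T$ has exactly one end in some target. So these experiments have worst-case value at most $\xi(T)$. ∎

### A.9 Proof of Theorem 3

For some $\theta_0>0$, it is NP-hard to approximate Set Cover within $\theta_0\ln s$, where $s$ is the number of elements plus the number of sets (Dinur & Steurer, 2014). Take a feasible instance with $s$ large, and put $M=s^2$.

Form a clique $K$ whose nodes are the sets. For each element, add $M$ nodes, called *legs*, each adjacent to the sets containing that element. Attach $M^2$ pendant leaves to each leg. The graph is connected and chordal, with $n\le s^8$ nodes. At most $M^2$ of its edges are not incident to a leaf.

**Covers are good designs.** Let $T\subseteq K$ be a cover. A chain component containing a leaf edge has no outside parents, by (E1). It therefore contains the unique source of the DAG, so there is at most one such component. If it contained two legs $z,z'$, it would contain $I(z,z')$ by Lemma 1. But both legs have neighbors in the clique $T$, so they are joined by an induced path with interior in $T$. This contradicts (E1). So at most one leg has undirected leaf edges, and $\xi(T)\le2M^2$.

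**Other small designs are bad.** Suppose $|T|\le M/4$ and $T\cap K$ leaves an element $e$ uncovered. At least $3M/4$ legs of $e$ avoid $T$ together with all their leaves. Let $A$ consist of these legs and leaves. Induced paths between members of $A$ use only $A$ and the sets containing $e$. Lemma 2 with $Q=\emptyset$ gives
$$\xi(T)\ge3M^3/4>n^{1/5}\cdot2M^2.$$

Take $\theta=\theta_0/8$ and try every budget $b\le s$. When $b$ is the minimum size of a cover, a $(\theta\ln n,n^{1/5})$-approximation has at most $\theta_0b\ln s\le M/4$ nodes. It must therefore contain a cover. This approximates Set Cover within $\theta_0\ln s$, which implies NP = RP. ∎

### A.10 Proof of Theorem 4

Fix a rational $\eta$ with $0<\eta\le\epsilon/13$. We first construct an auxiliary problem with a gap close to two, and then encode it in a chordal graph.

A *system* has a ground set $\Omega$, a list of *tests*, and a list of *constraints*. Each constraint is a list of *alternatives*. Tests and alternatives are nonempty subsets of $\Omega$. For $Q\subseteq\Omega$, let $\alpha(Q)$ be the fraction of tests disjoint from $Q$. Let $\sigma(Q)$ be the fraction of constraints with an alternative contained in $Q$. The *value* of the system is $\max_Q(\alpha(Q)+\sigma(Q))$. Call the system *high* if its value is at least $2-2\eta$, and *low* if its value is at most $1+2\eta$.

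**Lemma 6.** *A formula can be mapped in polynomial time to a system with at least $1/\eta$ constraints, which is high if the formula is satisfiable and low otherwise.*

*Proof.* By the PCP theorem and parallel repetition (Raz, 1998), a formula can be mapped to a Label Cover instance. This is a bipartite graph with a relation $R_e\subseteq\Sigma^2$ on each edge, where the alphabet $\Sigma$ has constant size. If the formula is satisfiable, some labeling of the nodes satisfies all relations. Otherwise, no labeling satisfies more than an $\eta^7$ fraction. By adding unused symbols and duplicating all edges, we may assume there are at least $1/\eta$ of each.

Let $\Omega$ be the set of node–symbol pairs. An edge $e=uw$ gives a constraint with alternatives $\{(u,i),(w,j)\}$ for $(i,j)\in R_e$. A *probe* consists of an edge, one of its ends and a symbol, and so names an element of $\Omega$. Put $k=\lceil\eta|\Sigma|\rceil\le2\eta|\Sigma|$. Each $k$-tuple of probes gives a test, consisting of the elements it names.

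Let $Q_u$ be the set of symbols paired with $u$ in $Q$. Then
$$\alpha(Q)=(1-\mu)^k,\qquad \mu=\frac{\mathbb E_{e=uw}[\,|Q_u|+|Q_w|\,]}{2|\Sigma|}.$$
A satisfying labeling gives $\sigma=1$ and $\alpha\ge1-k/|\Sigma|\ge1-2\eta$.

Suppose the formula is unsatisfiable. If $\alpha(Q)<\eta$, then $\alpha+\sigma\le1+\eta$. Otherwise $k\mu\le\ln(1/\eta)$, so
$$\mathbb E[|Q_u|+|Q_w|]\le2\ln(1/\eta)/\eta\le\eta^{-2}.$$
All but an $\eta$ fraction of the edges thus have $|Q_u|+|Q_w|\le\eta^{-3}$. Label each $u$ uniformly from $Q_u$, or arbitrarily if $Q_u=\emptyset$. This satisfies an expected fraction of at least $(\sigma(Q)-\eta)\eta^6$ of the relations. Hence $\sigma(Q)\le2\eta$. ∎

**The graph.** Suppose we are given at most $J$ systems from Lemma 6. In each system, let the total number of elements, tests, constraints and alternatives be at most $\kappa-2$. Assume $J\ge(8\kappa/\eta)^2$, and put $m=J^5$.

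For a system $S$ with $\tau$ tests and $p$ constraints, build the following gadget. Its *copies* are indexed by $i=1,\dots,J$.

- A clique $K_S$ consists of a node $t_S$ and $J$ copies of $\Omega$. We write $A^i$ for copy $i$ of $A\subseteq\Omega$.
- For each test $A$ and copy $i$, a *test node* is adjacent to $A^i$ and has $\lfloor m^3/\tau\rfloor$ pendant leaves.
- For each constraint $e$, a node $s_e$ is adjacent to all of $K_S$.
- For each alternative $A$ of $e$, a clique $Z_{e,A}$ is completely joined to $K_S\cup\{s_e\}$. It consists of $J$ parts $Z^i_{e,A}$, each of size $m$.
- For each part $Z^i_{e,A}$, there are $\lfloor m^2/p\rfloor$ further nodes, also called leaves, each with neighborhood $Z^i_{e,A}\cup(K_S\setminus A^i)$.

Finally, add one node $o$ adjacent to all the cliques $K_S$.

The graph is chordal. One can delete simplicial nodes in this order: leaves, test nodes, the cliques $Z_{e,A}$, the nodes $s_e$, the cliques $K_S$, and $o$.

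Call an edge *heavy* if it joins a leaf to a test node or to a node of some $Z_{e,A}$. There are at most $J^2\kappa m$ non-leaves. At most $J^2\kappa m^2$ leaves have neighbors in a clique $K_S$, and $|K_S|\le J\kappa$. So at most $J^4\kappa^2m^2\le\eta m^3$ edges are not heavy. Also, $n\le3J^2m^3\le J^{20}$.

Let $T_0$ consist of $o$ and all the nodes $t_S$ and $s_e$. Then $|T_0|\le J\kappa$.

**Lemma 7.**

*(a) If $T\supseteq T_0$, and every system $S$ is low or has $K_S\subseteq T$, then $\xi(T)\le(1+4\eta)Jm^3$.*

*(b) If $T$ contains fewer than $\eta J$ nodes of the gadget of some high system, then $\xi(T)\ge(2-5\eta)Jm^3$.*

*Proof of (a).* Fix $D$. The parents of $o$ form a clique, so they all lie in one $K_S$. In any other gadget $S'$, the node $o$ points to all of $K_{S'}$. Test nodes and $Z$-nodes are not adjacent to $o$. Their edges from $K_{S'}$ are therefore directed toward them in $\mathcal E_T(D)$. Each such node thus has an outside parent that is not adjacent to its leaves. By (E1), no heavy edge of $S'$ is undirected.

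In the gadget of $S$, fix a copy $i$. Let $Q\subseteq\Omega$ consist of the elements whose copy $i$ is a child of $t_S$. The same argument, with $t_S$ in place of $o$, shows that a test meeting $Q$ has no undirected heavy edge in this copy. So the tests contribute at most $\alpha(Q)m^3$ undirected heavy edges.

Let $v$ be the last node of $K_S$ in $D$. Its parents form a clique, so at most one $Z_{e,A}$ contains a parent of $v$. This exceptional alternative contributes at most $m^3/p\le\eta m^3$ heavy edges in copy $i$.

Consider any other alternative with an undirected heavy edge $z\ell$, where $z\in Z^i_{e,A}$. Let $C$ be the chain component of this edge. Since $v\to z$, acyclicity shows that all of $K_S$ points to $z$. Hence $K_S\subseteq C\cup pa(C)$.

We have $t_S\in pa(C)$, because $t_S\in T$. We have $A^i\subseteq C$, because $\ell$ has no neighbor in $A^i$. It follows that $A\subseteq Q$ and $K_S\not\subseteq T$. Moreover, $v\in C$, since $v$ cannot be a parent of a node in $A^i$. So all these alternatives share one chain component.

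No two of them belong to the same constraint $e$. Otherwise $s_e$ would lie on an induced path between two nodes of $C$. Lemma 1 would then give $s_e\in pa(C)$, although $s_e$ is not adjacent to $\ell$.

The non-exceptional alternatives therefore contribute at most $\sigma(Q)m^3$, and contribute nothing if $K_S\subseteq T$. In either case of the hypothesis, copy $i$ has at most $(1+3\eta)m^3$ undirected heavy edges. Summing over the copies and adding the edges that are not heavy proves (a).

*Proof of (b).* Let $Q$ attain the value of the high system $S$. Call a copy *clean* if none of its element nodes, test nodes, parts or leaves meets $T$. At least $(1-\eta)J$ copies are clean. Play $K_S$ in this order:

1. the clean copies of $\Omega\setminus Q$;
2. the other copies of $\Omega$;
3. the node $t_S$;
4. the clean copies of $Q$.

Then, for each constraint $e$ with an alternative $A\subseteq Q$, choose one such $A$ and play the clean parts of $Z_{e,A}$. Complete the play arbitrarily.

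If a test is disjoint from $Q$, each of its clean test nodes splits off in stage 1 with $P=\emptyset$. Each leaf of that node scores one.

After stage 3, the set $P$ consists of $K_S$ without the clean copies of $Q$. It stays admissible through stage 4 and through the chosen clean parts. It is also admissible for each leaf of such a part, since $A^i\cap P=\emptyset$. Each of these leaves scores at least $m$.

Rounding down the numbers of leaves loses at most $\tau+mp\le\eta m^3$ per copy. By Lemma 3,
$$\xi(T)\ge(1-\eta)J(2-3\eta)m^3\ge(2-5\eta)Jm^3.\qquad∎$$

**Evaluating a design.** Our choice of $\eta$ gives
$$(2-\epsilon)(1+4\eta)<2-5\eta.\tag{5}$$
Take a single system, $J=\lceil(8\kappa/\eta)^2\rceil$, and $T=T_0$. Then $|T|\le\kappa<\eta J$. Lemmas 6 and 7 and inequality (5) prove the first claim of the theorem.

**Finding a design.** Suppose an algorithm finds $(n^{1/40},2-\epsilon)$-approximations. Consider at most $J$ systems, exactly one of which, $S$, is high. Run the algorithm on their graph with budget $b=2J\kappa$. The design $T_0\cup K_S$ is within this budget, so $\mathrm{OPT}\le(1+4\eta)Jm^3$.

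*Mark* a system if the output contains at least $\eta J$ nodes of its gadget. Mark none if the output has more than $n^{1/40}b$ nodes. By Lemma 7(b) and (5), a successful run marks $S$. The number of marked systems is at most
$$\frac{n^{1/40}b}{\eta J}\le\frac{2\kappa\sqrt J}{\eta}\le\frac J4.$$
Repeat independently, and keep the systems marked in more than half of the runs. At most $J/2$ remain. They include $S$, except with probability exponentially small in the number of runs.

Now take a formula with a unique satisfying assignment. Choose a polynomially bounded $\kappa$ that is valid for all restrictions of the formula, and put $J=\lceil(8\kappa/\eta)^2\rceil$. Maintain at most $J/2$ assignments to the first $j$ variables, one of which is correct. Extend each in both ways. Exactly one of the resulting restricted formulas is satisfiable, so Lemma 6 and the procedure above reduce the list to at most $J/2$ again.

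After the last variable, the list contains the satisfying assignment with high probability. A randomized polynomial-time algorithm for finding unique satisfying assignments implies NP = RP (Valiant & Vazirani, 1986). ∎
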